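# Spectral resolution of the sine process and of Dyson's Brownian motion for all β, by means of the Lorentzian ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random-matrix theory the levels of a chaotic cavity form the $\mathrm{Sine}_\beta$ process, and their response to a perturbation is modelled by Dyson's Brownian motion. For every $\beta>0$ we construct a unitary map from $L^2(\mathrm{Sine}_\beta)$ onto a space of particle–hole excitations. It diagonalizes both the translations and the equilibrium Brownian motion, the latter being defined as the large-size limit of the circular one. If $\beta/2=b/a$ in lowest terms, the excitations are built from groups of $a$ particles and $b$ holes, and the spectral measure has an elementary density. If $\beta$ is irrational there are only four sectors, and the measure is given in terms of a $z$-measure with explicit moments. As consequences we obtain, for all $\beta$, the joint energy–momentum spectrum, the absolute continuity of both generators on functions of mean zero, and a formula for the time-dependent form factor. The map is defined on Jack polynomials of the scattering matrix, averaged at fixed levels.

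## I. Introduction

Random-matrix theory describes a chaotic cavity in two ways. An open cavity with ideal leads has an $N\times N$ scattering matrix $S$ drawn from the circular ensemble, and any function of its eigenphases can be expanded in Jack polynomials. A closed cavity has an infinite sequence of levels, the $\mathrm{Sine}_\beta$ process [1].

Two commuting operations act on functions of the levels. One is the shift of the energy. The other is Dyson's Brownian motion [2], which models the change of an external parameter [3]. Every correlation between two energies and two parameter values is a matrix element of these operators on $L^2(\mathrm{Sine}_\beta)$, so one would like to diagonalize them. This is also the problem of diagonalizing the Calogero–Sutherland gas in infinite volume.

For $M$ levels on a circle the eigenfunctions are the Jack polynomials [4], but these do not survive as square-integrable eigenfunctions when $M\to\infty$. In infinite volume the case $\beta=2$ is solved by free fermions [5]. For other $\beta$, the spectral measures of particular observables are known. The density correlation function was found by Simons, Lee, and Altshuler [3] for $\beta=1,2,4$. For rational $\beta$ it was conjectured by Haldane and computed by Ha and by Lesage, Pasquier, and Serban [6]. The static pair correlation has a stochastic representation for all $\beta$ [7]. To our knowledge, no spectral resolution of the whole space has been given for any $\beta\ne2$.

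We obtain such a resolution for all $\beta>0$ by using the leads as a probe of the levels. Brouwer [8] showed that if the $M\times M$ Hamiltonian has a Lorentzian distribution, then $S$ follows the circular ensemble (or the Poisson kernel, for non-ideal leads) exactly, for every $M\ge N$. We perform only half of that average: we average a Jack polynomial of $S$ over the wave functions and keep the levels fixed. The resulting functions of the levels converge as $M\to\infty$ and span $L^2(\mathrm{Sine}_\beta)$. Their expansion in the eigenfunctions of the finite system can be computed exactly.

For $\beta/2=b/a$ in lowest terms, the result is a unitary equivalence

$$L^2(\mathrm{Sine}_\beta)\cong\bigoplus_{p,q\ge0}L^2(\mu_{pq}).$$

Sector $(p,q)$ has $pa$ particles $u_i>1$, $qa$ particles $u_i<0$, and $(p+q)b$ holes $0<v_j<1$. On ordered coordinates,

$$d\mu_{pq}=C_pC_q\,\frac{\prod_{i<i'}|u_i-u_{i'}|^{\beta}\prod_{j<j'}|v_j-v_{j'}|^{4/\beta}}{\prod_{i,j}(u_i-v_j)^2}\prod_i[u_i(u_i-1)]^{\beta/2-1}du_i\prod_j[v_j(1-v_j)]^{2/\beta-1}dv_j. \tag{1.1}$$

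A shift by $\alpha$ level spacings becomes multiplication by $e^{2\pi i\alpha\mathcal P}$, and Brownian motion for a time $t$ becomes multiplication by $e^{-\pi^2\beta t\mathcal E}$, where

$$\mathcal P=\tfrac\beta2\sum_i u_i-\sum_j v_j,\qquad \mathcal E=\tfrac\beta2\sum_i u_i(u_i-1)+\sum_j v_j(1-v_j). \tag{1.2}$$

The lowest sector $(1,0)$ is the one found in Ref. [6]. For $\beta=1$ it carries the measure of the Verbaarschot–Weidenmüller–Zirnbauer integral [9]. For irrational $\beta$ only $p,q\in\{0,1\}$ occur, and the nontrivial sectors have infinitely many coordinates.

The method owes much to harmonic analysis on infinite-dimensional groups. Borodin and Olshanski [10] recovered the sine process from the corners of a Lorentzian matrix, and Neretin [11] and Assiotis and Najnudel [12] extended the construction to all $\beta$. Sectors labelled by two integers appear in the work of Kerov, Olshanski, and Vershik [13] on $S(\infty)$ and of Osinenko [14] on $U(\infty)$. Our weights are a singular limit of Olshanski's $zw$-measures [15]. For general $\beta$ there is no group, and Lemma 2 below takes its place.

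Section II describes the finite system and the space of excitations. In Sec. III we introduce the Lorentzian ensemble and compute the averages at fixed levels. The theorem is stated and proved in Sec. IV and applied in Sec. V. Section VI contains concluding remarks. Three properties of the weights are proved in the appendix.

## II. Levels and excitations

Throughout, $\theta=\beta/2>0$ and $n_M=1+\theta(M-1)$. Brackets $\langle\cdots\rangle$ denote an expectation.

### A. The finite system

The circular ensemble consists of points $z_j=e^{2\pi i\xi_j/M}$, with $-M/2<\xi_j\le M/2$ and density proportional to $\prod_{i<j}|z_i-z_j|^\beta$. The configuration $\Xi_M=\sum_j\delta_{\xi_j}$ converges in law, in the vague topology, to the $\mathrm{Sine}_\beta$ process $\Xi$ of unit density [1]. Uniformly in $M$ [16, Theorem 1],

$$\operatorname{var}\,\Xi_M(I)\le C\log(2+|I|)\quad\text{for every interval } I. \tag{2.1}$$

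Let $\mathcal H_M$ be the space of square-integrable symmetric functions of the $z_j$. Let $T^M_\alpha$ be the shift $\xi_j\to\xi_j+\alpha$, and let $D_t^M$ be the semigroup of

$$d\xi_j=dB_j+\frac{\pi\theta}{M}\sum_{i\neq j}\cot\frac{\pi(\xi_j-\xi_i)}{M}\,dt. \tag{2.2}$$

Its Dirichlet form is $\frac12\langle\sum_j|\partial f/\partial\xi_j|^2\rangle$. For $\beta<1$ the levels are reflected at collisions.

A *signature* of length $M$ is a sequence of integers $\lambda_1\ge\dots\ge\lambda_M$. Its positive entries form a Young diagram $\lambda^+$, and the moduli of its negative entries form a diagram $\lambda^-$. The box in row $i$ and column $j$ has *content* $c=(j-1)-\theta(i-1)$. For a diagram $\nu$ we write

$$(t)_\nu=\prod_{\nu}(t+c),\qquad h_\nu=\prod_\nu(\mathrm{arm}+\theta\,\mathrm{leg}+1),\qquad h'_\nu=\prod_\nu(\mathrm{arm}+\theta\,\mathrm{leg}+\theta),$$

where the products run over boxes. A prime on a product means that boxes of content zero are omitted.

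We use the following facts about the Jack polynomials $P_\lambda$ [4,17,18]. For a diagram, $P_\nu(1^M)=(\theta M)_\nu/h'_\nu$. The functions $\phi_\lambda=P_\lambda/P_\lambda(1^M)$ form an orthogonal basis of $\mathcal H_M$, with $\langle|\phi_\lambda|^2\rangle=1/d_\lambda$ and

$$d_\lambda=\prod_{i<j}\frac{G(\lambda_i-\lambda_j+\theta(j-i))}{G(\theta(j-i))},\qquad G(t)=\frac{t\,\Gamma(t+\theta)}{\Gamma(t+1-\theta)}. \tag{2.3}$$

For a diagram this equals

$$d_\nu=\frac{(\theta M)_\nu(n_M)_\nu}{h_\nu h'_\nu}. \tag{2.4}$$

The operators $T^M_\alpha$ and $D^M_t$ multiply $\phi_\lambda$ by $e^{2\pi i\alpha\mathcal P_M}$ and $e^{-\pi^2\beta t\mathcal E_M}$, where

$$\mathcal P_M=\frac1M\sum_i\lambda_i,\qquad \mathcal E_M=\frac1{M^2}\Big[\frac1\theta\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)\Big]=\frac{1}{\theta M^2}\sum_\pm\sum_{\lambda^\pm}(n_M+2c). \tag{2.5}$$

Finally, the branching rule reads

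$$\phi_\lambda(z_1,\dots,z_N,1,\dots,1)=\sum_\kappa\Lambda(\lambda,\kappa)\,\phi_\kappa(z_1,\dots,z_N). \tag{2.6}$$

The coefficients are nonnegative, sum to one, and vanish unless $\kappa^\pm\subset\lambda^\pm$.

The *type* of a diagram is its number of boxes of content zero. Only the empty diagram has type $0$. For irrational $\theta$, all other diagrams have type $1$. The type of a signature $\lambda$ is the pair $(p,q)$ of types of $\lambda^+$ and $\lambda^-$, and $\lambda\sim\kappa$ means equality of types. We normalize the basis by

$$e_\lambda=d_\lambda B_\lambda\phi_\lambda,\qquad B_\lambda=\prod_\pm\frac{\prod'_{\lambda^\pm}c}{(n_M)_{\lambda^\pm}},\qquad m(\lambda)=\langle|e_\lambda|^2\rangle=d_\lambda B_\lambda^2. \tag{2.7}$$

### B. Excitations

A *branch* $\sigma=(x,y,r)$ consists of particles $x_1\ge x_2\ge\dots\ge0$, holes $y_1\ge y_2\ge\dots\ge0$, and a number $r$ such that

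$$\gamma=r-\theta\sum_i x_i-\sum_j y_j\ge0.$$

An *excitation* is a pair of branches $\omega=(\sigma^+,\sigma^-)$ with $y_1^++y_1^-\le1$.

At size $M$, a diagram $\nu$ with column heights $\nu'_j$ is given the coordinates $x_i=\nu_i/\theta M$, $y_j=\nu_j'/M$, $r=|\nu|/M$. We write $\nu\to\sigma$ and $\lambda\to\omega$ for coordinatewise convergence along any sequence $M\to\infty$.

If $\nu\to\sigma$, the measure $M^{-1}\sum_\nu\delta_{c/\theta M}$ converges to

$$\hat\sigma(ds)=\gamma\,\delta_0(ds)+\theta\sum_i1_{[0,x_i]}(s)\,ds+\sum_j1_{[-y_j,0]}(s)\,ds. \tag{2.8}$$

Indeed, outside the first $k$ rows and columns one has $|c|/\theta M\le\max(x_k,y_k)+o(1)$. Therefore $\mathcal P_M$ and $\mathcal E_M$ converge to the continuous functions

$$\mathcal P=r^+-r^-,\qquad \mathcal E=\sum_\pm\Big[\gamma^\pm+\theta\sum_ix_i^\pm(1+x_i^\pm)+\sum_jy_j^\pm(1-y_j^\pm)\Big]. \tag{2.9}$$

For signatures $\kappa$ of length $N$, define $\Lambda_\kappa(\omega)$ by

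$$\prod_{j=1}^N\Phi_\omega(z_j)=\sum_\kappa\Lambda_\kappa(\omega)\phi_\kappa(z),\qquad \Phi_\omega(z)=\prod_\pm e^{\gamma^\pm(z^{\pm1}-1)}\prod_i\frac{1+y_i^\pm(z^{\pm1}-1)}{[1-x_i^\pm(z^{\pm1}-1)]^\theta}. \tag{2.10}$$

Okounkov and Olshanski [18, Theorems 1.1 and 1.3] proved that the functions (2.6) converge uniformly for every $N$ if and only if $\lambda$ converges to some $\omega$. The limit is then (2.10), and these limits are the extreme points among normalized positive expansions consistent in $N$. This has two consequences.

**(a)** If $\lambda\to\omega$, then $\Lambda(\lambda,\kappa)\to\Lambda_\kappa(\omega)$.

**(b)** A signature of length $M$ drawn with probabilities $\Lambda_\lambda(\omega)$ converges in probability to $\omega$.

To get (b), couple the signatures of all lengths by the kernel $\Lambda$. By extremality, the reversed martingales $\Lambda(\lambda,\kappa)$ tend almost surely to the constants $\Lambda_\kappa(\omega)$. The "only if" statement then applies, and $\Phi_\omega$ determines $\omega$.

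### C. The spectral measure

Give a diagram the weight

$$w(\nu)=\frac{\prod'_\nu c^2}{h_\nu h'_\nu}. \tag{2.11}$$

On diagrams of type $1$ with $n$ boxes, $\Pi_n(\nu)=\theta n\,w(\nu)$ is a probability distribution. It is the limit $z\to0$ of Kerov's $z$-measure $n!\,(z)_\nu^2/[(z^2/\theta)_n h_\nu h'_\nu]$ [19].

The $z$-measures are coherent on the Jack graph, and hence so are the $\Pi_n$. By the theorem of Kerov, Okounkov, and Olshanski [20], the $\Pi_n$ converge, in the coordinates with $M=n$, to a probability measure $\Pi$ on branches with $r=1$. This measure is determined by its moments,

$$\int P_\nu(\sigma)\,\Pi(d\sigma)=\frac{h_\nu}{n!}\,\Pi_n(\nu),\qquad n=|\nu|\ge1. \tag{2.12}$$

Here $P_\nu(\sigma)$ is the Jack function with $k$th power sum equal to $k\int(\theta s)^{k-1}\hat\sigma(ds)$.

We now define measures $w_p$ on branches. The measure $w_0$ is the unit mass at $\sigma=0$.

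For *irrational* $\theta$ we need only $w_1$. It is obtained by drawing a branch from $\Pi$ and multiplying all its coordinates by an independent factor $r$ with measure $dr/(\theta r)$.

For *rational* $\theta=b/a$ in lowest terms, set $I=pa$ and $J=pb$. The measure $w_p$ lives on branches with $\gamma=0$ and exactly $I$ nonzero particles and $J$ nonzero holes:

$$dw_p=C_p\,\frac{\prod_{i<i'}(x_i-x_{i'})^{2\theta}\prod_{j<j'}(y_j-y_{j'})^{2/\theta}}{\prod_{i,j}(x_i+y_j)^2}\prod_{i=1}^Ix_i^{\theta-1}dx_i\prod_{j=1}^Jy_j^{1/\theta-1}dy_j, \tag{2.13}$$

$$C_p=\theta^{-IJ}\,{\prod_{I\times J}}'c^2\;\prod_{i=1}^I\frac{\Gamma(\theta)}{\Gamma(i\theta)^2}\prod_{j=1}^J\frac{\Gamma(1/\theta)}{\Gamma(j/\theta)^2}.$$

The first product in $C_p$ runs over the rectangle with $I$ rows and $J$ columns.

In both cases $w_p$ is invariant under dilations. The spectral measure of sector $(p,q)$ is

$$\mu_{pq}=W\cdot(w_p\times w_q)\quad\text{restricted to } y_1^++y_1^-<1, \tag{2.14}$$

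$$\log W=\frac{\theta-1}{\theta}\sum_\pm\int\frac{\hat\sigma^\pm(ds)}{1+s}-\frac2\theta\iint\frac{\hat\sigma^+(ds)\,\hat\sigma^-(ds')}{(1+s+s')^2}. \tag{2.15}$$

For rational $\theta$, put $u=1+x^+$ or $u=-x^-$, and $v=1-y^+$ or $v=y^-$. Carrying out the integrals in (2.15) and using $\theta a=b$ gives Eqs. (1.1) and (1.2).

## III. Lorentzian ensemble

### A. Scattering matrices as a probe of the levels

Let $H$ be an $M\times M$ matrix from the Lorentzian ensemble of width $1$ and center $0$, with $\beta=1,2,4$. Then $H^{-1}$ and its $N\times N$ corner $K$ are again Lorentzian [8]. The eigenvalues of $K$ have density proportional to

$$\prod_{i<j}|k_i-k_j|^\beta\prod_j(1+k_j^2)^{-n_N}. \tag{3.1}$$

The scattering matrix for ideal leads is $S=(1+iK)/(1-iK)$. The eigenvalues $z_j=(k_j+i)/(k_j-i)$ of $-S^\dagger$ follow the circular ensemble.

The same structure exists for every $\beta>0$. Given $k^{(M)}$, let $k^{(M-1)}$ be the zeros of $\sum_j\delta_j/(k-k_j^{(M)})$, where $\delta$ is an independent Dirichlet vector with all parameters equal to $\theta$. This step preserves the family (3.1) [11,12]. It therefore defines a Markov chain $z^{(1)},z^{(2)},\dots$ of circular ensembles on one probability space. All the spaces $\mathcal H_M$ are now subspaces of a single $L^2$ space.

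We need two known facts about this chain. First, the integral representation of Jack polynomials [21] states that

$$\langle\phi_\rho(k^{(N)})\mid k^{(M)}\rangle=\phi_\rho(k^{(M)}) \tag{3.2}$$

for each diagram $\rho$ with at most $N\le M$ rows.

Second [12], the following quantities converge almost surely as $M\to\infty$: the $j$th largest positive part and the $j$th largest negative part of $k^{(M)}/M$, for every $j$, and the sums $\sum_j k_j^{(M)}/M$ and $\sum_j(k_j^{(M)}/M)^2$. Their limits parametrize the extreme chains, and hence generate the tail $\sigma$-field.

Since $k_j^{(M)}=\cot(\pi\xi_j/M)$, it follows that $\Xi_M\to\Xi$ almost surely. For a signature $\kappa$ of any length $N$, and $M\ge N$, we define

$$\Psi^M_\kappa=\langle e_\kappa(z^{(N)})\mid z^{(M)}\rangle,\qquad\Psi_\kappa=\langle e_\kappa(z^{(N)})\mid\Xi\rangle. \tag{3.3}$$

**Lemma 1.** *One has $\Psi_\kappa^M\to\Psi_\kappa$ in $L^2$. The $\Psi_\kappa$ span a dense subspace of $L^2(\mathrm{Sine}_\beta)$.*

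*Proof.* We first show that $\Xi$ generates the tail $\sigma$-field. The function $M^{-1}\cot(\pi\xi/M)$ is odd, is bounded by $C/|\xi|$, and has derivative bounded by $C/\xi^2$. Summation by parts and (2.1) show that its sum over $|\xi_j|>L$ has $L^2$ norm $O(L^{-1}\sqrt{\log L})$, uniformly in $M$. The sum of its squares over $|\xi_j|>L$ has mean $O(1/L)$.

The limits of the two sums above are therefore the limits in probability of $\sum_{|\xi|<L}(\pi\xi)^{-1}$ and $\sum_{|\xi|<L}(\pi\xi)^{-2}$ as $L\to\infty$. These are functions of $\Xi$. The first assertion now follows because $\Psi_\kappa^M$ is a bounded reversed martingale.

Suppose that $f(\Xi)$ is orthogonal to every $\Psi_\kappa$. Then $\langle f\mid z^{(N)}\rangle=0$ for all $N$. By the Markov property, $\langle f\mid z^{(1)},\dots,z^{(N)}\rangle=0$ as well. Letting $N\to\infty$ gives $f=0$. ∎

### B. Exact expansion at finite size

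**Lemma 2.** *For all $\beta>0$, all $M\ge N$, and every signature $\kappa$ of length $N$,*

$$\Psi_\kappa^M=\sum_{\lambda\sim\kappa}\Lambda(\lambda,\kappa)\,e_\lambda, \tag{3.4}$$

$$\sum_{\lambda\sim\kappa}\Lambda(\lambda,\kappa)\,m(\lambda)\le m(\kappa). \tag{3.5}$$

*Proof.* We insert a power $s$ of $Z_N=\prod_j|1-z_j^{(N)}|^2$. For large integer $s$ the problem is algebraic, and we then continue to $s=0$.

Let $P^*_\rho$ be the shifted Jack polynomials. They satisfy [21]

$$e^{\sum z_j}P_\rho(z)=\sum_\nu\frac{P^*_\rho(\nu)}{h_\nu}P_\nu(z),\qquad \phi_\nu(z_1,\dots,z_N)=\sum_\rho\frac{P_\rho^*(\nu)}{P_\rho(1^N)}\,\frac{P_\rho(z-1)}{h_\rho}. \tag{3.6}$$

The operator $\frac12\sum_j z_j^2\partial_j^2+\theta\sum_{i\ne j}z_i^2(z_i-z_j)^{-1}\partial_i$ has eigenvalue $\sum_\nu c+\theta(N-1)|\nu|$ on $P_\nu$. Its commutator with $\sum z_j$ is $\sum z_j^2\partial_j+\theta(N-1)\sum z_j$. Hence $\sum_j(z_j^2\partial_j+tz_j)$ acts on the Jack basis like $\sum z_j$, with an extra factor $t+c$ for the added box. Exponentiating, we obtain from the first formula in (3.6)

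$$\prod_j(1-z_j)^{-t}\,P_\rho\Big(\frac z{1-z}\Big)=\sum_\nu\frac{(t)_\nu}{(t)_\rho}\frac{P^*_\rho(\nu)}{h_\nu}P_\nu(z). \tag{3.7}$$

Take $t=-2s$ with $s$ a positive integer, and multiply by $\prod_j(-z_j)^{-s}$. The sum then runs over $\nu=\kappa+s$ with $\kappa\in[-s,s]^N$. For $\rho=\emptyset$, Eq. (2.4) shows that the coefficient of $d_\kappa\phi_\kappa$ is $(-1)^{Ns}(-2s)_\nu/(n_N)_\nu$. Dividing by its value at $\kappa=0$ gives

$$Z_N^s=\langle Z_N^s\rangle\sum_\kappa d_\kappa A_\kappa(s)\phi_\kappa,\qquad A_\kappa(s)=\prod_\pm\frac{(-s)_{\kappa^\pm}}{(n_N+s)_{\kappa^\pm}}. \tag{3.8}$$

For a diagram $\rho$ with at most $N$ rows and $2s$ columns, (3.7) similarly gives

$$Z_N^s\,\phi_\rho\Big(\frac{z}{1-z}\Big)=\langle Z_N^s\rangle\sum_\kappa g_\rho(\kappa)\,d_\kappa A_\kappa(s)\phi_\kappa,\qquad g_\rho(\kappa)=\frac{P^*_\rho(\kappa+s)}{(-2s)_\rho P_\rho(1^N)}. \tag{3.9}$$

The same formula holds at size $M$. Comparing the second formula in (3.6) at the two sizes gives

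$$\sum_\kappa\Lambda(\lambda,\kappa)g_\rho(\kappa)=g_\rho(\lambda). \tag{3.10}$$

Now $z/(1-z)=(ik-1)/2$ is affine in $k$. The Markov step commutes with real affine maps, so the polynomial identity (3.2) remains true after any complex affine substitution. Put $R=Z_M/Z_N$. Then the operator $f\mapsto\langle R^sf\mid z^{(M)}\rangle$ maps the left side of (3.9) at size $N$ to the left side at size $M$.

These left sides are linearly independent, and there are as many $\rho$ as $\kappa$. The $g_\rho$ therefore span all functions of $\kappa\in[-s,s]^N$. By (3.10) and linearity, we may replace $g_\rho$ by the indicator of a single $\kappa$ at size $N$, and by $\Lambda(\cdot,\kappa)$ at size $M$. This yields

$$d_\kappa A_\kappa(s)\,\big\langle R^s\,\phi_\kappa(z^{(N)})\,\overline{\phi_\lambda(z^{(M)})}\big\rangle=\langle R^s\rangle\,A_\lambda(s)\,\Lambda(\lambda,\kappa) \tag{3.11}$$

for all large integers $s$. The factor $\langle R^s\rangle$ is identified by taking $\kappa=0$ and $\lambda=0$.

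Successive members of the chain interlace, so $\prod_j(1+k_j^2)$ increases with the size. Hence $0<R\le4^{M-N}$. After division by $4^{(M-N)s}$, both sides of (3.11) are bounded and analytic for $\operatorname{Re}s>0$. By Carlson's theorem they agree there. In the same way, $\langle Z_N^s\phi_\kappa\rangle=\langle Z_N^s\rangle A_\kappa(s)$ for all $s>0$.

If $\kappa$ has type $(p,q)$, then $A_\kappa(s)=(-s)^{p+q}[B_\kappa+o(1)]$ as $s\to0$. If $\Lambda(\lambda,\kappa)\ne0$, both components of the type of $\lambda$ are at least those of $\kappa$. Dividing (3.11) by $A_\kappa(s)$ and letting $s\to0$ therefore proves (3.4).

For (3.5), note that (3.11) with $\lambda=0$ says that $\langle R^s\mid z^{(N)}\rangle$ is constant. We use this to evaluate $\langle R^s\phi_\kappa Z_M^s\rangle=\langle R^{2s}Z_N^s\phi_\kappa\rangle$, and we also evaluate it by Parseval's identity in $\mathcal H_M$. The result is

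$$\sum_\lambda d_\lambda A_\lambda(s)^2\Lambda(\lambda,\kappa)=d_\kappa A_\kappa(s)^2\,\frac{\langle R^{2s}\rangle\langle Z_N^s\rangle}{\langle R^s\rangle\langle Z_M^s\rangle}.$$

The last factor tends to one as $s\to0$. Divide by $s^{2(p+q)}$ and apply Fatou's lemma. ∎

## IV. Spectral resolution

**Theorem.** *Let $\beta>0$. For every signature $\kappa$, set $\mathcal U\Psi_\kappa=\Lambda_\kappa\in L^2(\mu_{pq})$, where $(p,q)$ is the type of $\kappa$. This assignment extends to a unitary map*

$$\mathcal U:\ L^2(\mathrm{Sine}_\beta)\longrightarrow\bigoplus_{p,q}L^2(\mu_{pq}).$$

*Here $p,q\ge0$ for rational $\beta$, and $p,q\in\{0,1\}$ for irrational $\beta$.*

*The shift $(T_\alpha f)(\Xi)=f(\Xi+\alpha)$ is given by $T_\alpha=\mathcal U^{-1}e^{2\pi i\alpha\mathcal P}\,\mathcal U$.*

*As $M\to\infty$, the stationary process (2.2) converges in finite-dimensional distributions to a Markov process with semigroup $D_t=\mathcal U^{-1}e^{-\pi^2\beta t\mathcal E}\,\mathcal U$.*

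We first take the limit of the weights $m(\lambda)$ and then prove the theorem.

### A. Limit of the weights

By (2.3), only pairs consisting of a positive and a negative entry of $\lambda$ contribute to $d_\lambda/(d_{\lambda^+}d_{\lambda^-})$. We telescope along the two rows and use (2.4). This gives

$$m(\lambda)=w(\lambda^+)\,w(\lambda^-)\,W_M(\lambda), \tag{4.1}$$

$$W_M(\lambda)=\prod_\pm\prod_{\lambda^\pm}\frac{\theta M+c}{n_M+c}\;\prod_{\lambda^+\times\lambda^-}\frac{G(t+2)\,G(t)}{G(t+1)^2},\qquad t=\theta(M-1)+c+c'. \tag{4.2}$$

The last product runs over pairs of boxes with contents $c$ and $c'$.

Let $g(\lambda)$ be the number of zero entries of $\lambda$. Then $t\ge\theta(g+1)$, and $g/M\to1-y_1^+-y_1^-$ when $\lambda\to\omega$. Since

$$\frac{G(t+1)}{G(t)}=\Big(1+\frac\theta t\Big)\Big(1+\frac{\theta}{t+1-\theta}\Big), \tag{4.3}$$

each factor in the last product of (4.2) is less than one and has logarithm $-2\theta/t^2+O(t^{-3})$. On a region $|\lambda^\pm|\le LM$, $g\ge\varepsilon M$, the function $W_M$ is therefore bounded. By (2.8), it tends there to $W(\omega)$ when $\lambda\to\omega$.

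For a type $p\ge1$, let $(i_0,j_0)$ be the $p$th box of content zero. Let $Q(\nu)$ count the boxes of $\nu$ with $i\ge i_0$ and $j\ge j_0$. If $\nu\to\sigma$, then

$$Q(\nu)/M\to Q(\sigma)=r-\theta\sum_{i<i_0}x_i-\sum_{j<j_0}y_j.$$

This limit is positive $w_p$-almost everywhere. The following two properties are proved in the appendix.

**Property 1.** *Let $p\ge1$, and let $\chi$ be continuous with compact support in $(0,\infty)^2$. The weights $\chi(|\nu|/M,Q(\nu)/M)\,w(\nu)$, placed at the coordinates of the diagrams of type $p$, converge weakly to $\chi(r,Q)\,w_p$.*

**Property 2.** *Let $\mathcal K_L$ be the set of signatures of length $M$ and type $(p,q)$ whose nonempty diagrams satisfy $|\lambda^\pm|\le LM$ and $Q(\lambda^\pm)\ge M/L$. For large $M$,*

$$\sum_{\lambda\in\mathcal K_L,\ g(\lambda)\le\varepsilon M}m(\lambda)\le C\,(\varepsilon+1/M)^{\min(1,1/\theta)},$$

*with $C$ independent of $\varepsilon$ and $M$.*

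A *multiplier* is a uniformly bounded sequence of functions $F_M(\lambda)$ such that $F_M(\lambda)\to F(\omega)$ whenever $\lambda\to\omega$. Examples are bounded continuous functions of the coordinates, the functions $\Lambda(\cdot,\kappa)$, and the eigenvalues of $T_\alpha^M$ and $D^M_t$.

A *cutoff* is a continuous function $0\le\chi\le1$ of $|\lambda^\pm|/M$, $Q(\lambda^\pm)/M$, and $g/M$, with compact support in the open positive orthant. The variables of an empty diagram are omitted. Property 1 and Eq. (4.1) give

$$\sum_{\lambda\text{ of type }(p,q)}\chi\,F_M\,m(\lambda)\longrightarrow\int\chi\,F\,d\mu_{pq}. \tag{4.4}$$

The next lemma removes the cutoff.

**Lemma 3.** *For $\kappa,\kappa'$ of type $(p,q)$ and any multiplier,*

$$\sum_{\lambda\sim\kappa}F_M(\lambda)\,\Lambda(\lambda,\kappa)\Lambda(\lambda,\kappa')\,m(\lambda)\longrightarrow\int F\,\Lambda_\kappa\Lambda_{\kappa'}\,d\mu_{pq}. \tag{4.5}$$

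*Proof.* Equations (3.5) and (4.4) show that $\Lambda_\kappa\in L^2(\mu_{pq})$. By (4.4) and the Cauchy–Schwarz inequality, it suffices to make

$$\limsup_{M\to\infty}\sum_{\lambda\sim\kappa}(1-\chi)\,\Lambda(\lambda,\kappa)^2m(\lambda)$$

arbitrarily small by the choice of $\chi$. We remove three regions in turn.

*Large diagrams.* By (3.4), the sum over any set of $\lambda$ is the squared norm of a projection of $\Psi^M_\kappa$. Approximate $\Psi_\kappa$ in $L^2$ by a function $f$ of finitely many linear statistics with test functions in $C_c^\infty$, taking $f$ smooth and bounded with bounded derivatives. By Lemma 1, $f(\Xi_M)$ approximates $\Psi_\kappa^M$ equally well as $M\to\infty$.

The Dirichlet form of $f(\Xi_M)$ is bounded uniformly in $M$, because the level density is one. The $L^2$ norm of $\sum_j\partial f/\partial\xi_j$ is bounded by (2.1). Hence the projection of $f(\Xi_M)$ on $|\mathcal P_M|+2\mathcal E_M>L$ is uniformly small for large $L$. Equation (2.5) gives

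$$(|\lambda^+|+|\lambda^-|)/M\le|\mathcal P_M|+2\mathcal E_M.$$

We may therefore restrict to $|\lambda^\pm|\le LM$.

*Small $Q$.* In this range, $\Lambda(\lambda,\kappa)\to0$ uniformly when $M\to\infty$ and $Q(\lambda^+)/M\to0$. To see this, pass to a convergent subsequence and delete from $\lambda^+$ the boxes counted by $Q$. The new signatures have the same limit $\omega$. They lack the box $(i_0,j_0)$ of $\kappa^+$, so $\Lambda_\kappa(\omega)=0$ by (a). The same holds for $\lambda^-$. We bound one factor $\Lambda$ in this way and sum the other by (3.5).

*Small $g$.* The remaining signatures lie in some $\mathcal K_{L'}$. Since $\Lambda\le1$, Property 2 applies. ∎

### B. Proof of the theorem

*Isometry.* By Lemma 1, scalar products of the $\Psi_\kappa$ are limits of scalar products of the $\Psi^M_\kappa$. By (3.4) these vanish for different types, and for equal types they are given by (4.5) with $F=1$. Since the $\Psi_\kappa$ span a dense subspace, $\mathcal U$ extends to an isometry on $L^2(\mathrm{Sine}_\beta)$.

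*Surjectivity.* Fix $\kappa$ of type $(p,q)$ and a bounded continuous function $F$ of the coordinates. By (a) and (b),

$$\sum_{\lambda\text{ of length }M}F(\lambda)\,\Lambda(\lambda,\kappa)\,\Lambda_\lambda(\omega)\longrightarrow F(\omega)\Lambda_\kappa(\omega) \tag{4.6}$$

for every $\omega$. All partial sums are bounded by $\|F\|_\infty\Lambda_\kappa(\omega)$, so the series and the limit also converge in $L^2(\mu_{pq})$.

Almost every $\omega$ is a limit of signatures of type $(p,q)$. By (a), $\Lambda_\lambda(\omega)$ then vanishes unless the type of $\lambda$ is at most $(p,q)$ in each component. Only $\lambda\sim\kappa$ therefore contribute to (4.6). It follows that $F\Lambda_\kappa$ is in the range of $\mathcal U$. Varying $F$, we find that the range contains every function in $L^2(\mu_{pq})$ supported on $\{\Lambda_\kappa>0\}$.

As $\kappa$ runs over the type $(p,q)$, these sets cover almost every $\omega$. Indeed, $Q(\sigma^\pm)>0$ on the nonzero branches, so by (b) a signature drawn from $\Lambda_\lambda(\omega)$ has type $(p,q)$ with probability tending to one. Hence $\mathcal U$ is onto.

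*The operators.* Let a multiplier act on $\mathcal H_M$ by $e_\lambda\mapsto F_M(\lambda)e_\lambda$. We claim that, for $f_M\in\mathcal H_M$ and $f\in L^2(\mathrm{Sine}_\beta)$,

$$f_M\to f\ \text{ in }L^2\quad\Longrightarrow\quad F_Mf_M\to\mathcal U^{-1}F\,\mathcal Uf\ \text{ in }L^2. \tag{4.7}$$

By density and uniform boundedness, it suffices to take $f_M=\Psi^M_\kappa$. Choose a finite combination $\sum_i c_i\Lambda_{\kappa_i}$, with $\kappa_i\sim\kappa$, within $\varepsilon$ of $F\Lambda_\kappa$. By Lemma 3,

$$\Big\|F_M\Psi_\kappa^M-\sum_i c_i\Psi^M_{\kappa_i}\Big\|\longrightarrow\Big\|F\Lambda_\kappa-\sum_i c_i\Lambda_{\kappa_i}\Big\|\le\varepsilon.$$

Together with Lemma 1, this proves (4.7).

For bounded continuous $f$ we have $T_\alpha^Mf(\Xi_M)\to f(\Xi+\alpha)$ almost surely. So (4.7) identifies $T_\alpha$.

For bounded continuous $f_0,\dots,f_k$, evaluated at $\Xi_M$ on the left and at $\Xi$ on the right, repeated use of (4.7) gives

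$$\langle f_0D^M_{t_1}f_1\cdots D^M_{t_k}f_k\rangle\longrightarrow\langle f_0D_{t_1}f_1\cdots D_{t_k}f_k\rangle.$$

The one-time laws are tight, so the finite-dimensional distributions converge. The form of the limit is the Markov property. ∎

## V. Consequences

### A. The spectrum

We need one more property, also proved in the appendix.

**Property 3.** *For irrational $\theta$, the support of $\Pi$ is the set of all branches with $r=1$.*

**Corollary 1.** *For every $\beta>0$, the joint spectrum of momentum and energy is*

$$\big\{(\mathcal P,\mathcal E):\ \mathcal E\ge\{\mathcal P\}(1-\{\mathcal P\})\big\}, \tag{5.1}$$

*where $\{\mathcal P\}$ is the fractional part. On functions of mean zero, the generator of $D_t$ has purely absolutely continuous spectrum, and the translations have Lebesgue spectrum of infinite multiplicity.*

*Proof.* The function $\{s\}(1-\{s\})$ is even, subadditive, and at most $|s|$. Applying this to the terms of (2.9) gives the inequality in (5.1).

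Conversely, every excitation with $\gamma^\pm=0$ and finitely many particles and holes lies in the support of some $\mu_{pq}$, by (2.13) or Property 3. Given $\mathcal P\ge0$, put in the positive branch $\lfloor\mathcal P\rfloor$ holes at $y=1$ and one hole at $y=\{\mathcal P\}$. Add one particle $x\ge0$ to each branch. The momentum is $\mathcal P$ and the energy is $\{\mathcal P\}(1-\{\mathcal P\})+2\theta x(1+x)$. With the mirror images, these points fill (5.1).

For $p\ge1$, dilation invariance makes $w_p$ the product of $dr/r$ and a measure on branches with $r=1$. With everything else fixed, $\mathcal P$ and $\mathcal E$ are nonconstant polynomials in $r$. The preimage of a Lebesgue null set is therefore null in every sector other than $(0,0)$.

In sector $(1,0)$, the fibre over $\mathcal P>0$ is the $L^2$ space of a measure equivalent to $\Pi$ on $\{y_1<1/\mathcal P\}$. It has infinite dimension, by (2.13) or Property 3. Sector $(0,1)$ does the same for $\mathcal P<0$. ∎

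### B. The form factor

For real $\psi\in C_c^\infty$, write $\Xi(\psi)=\sum_j\psi(\xi_j)$ and $\hat\psi(\tau)=\int\psi(\xi)e^{-2\pi i\tau\xi}d\xi$. Let $\Xi_t$ be the stationary limit process of the theorem.

**Corollary 2.** *For every $\beta>0$ and $t\ge0$,*

$$\operatorname{cov}[\Xi_t(\psi),\Xi_0(\psi)]=\int_{-\infty}^\infty|\hat\psi(\tau)|^2\,\mathcal F(|\tau|,t)\,d\tau,$$

*where*

$$\mathcal F(\tau,t)=\frac\tau\theta\int_{\tau y_1<1}\Pi(d\sigma)\left[e^{\tau\gamma}\,\frac{\prod_i(1+\tau x_i)^\theta}{\prod_j(1-\tau y_j)}\right]^{1-1/\theta}e^{-\pi^2\beta t\,[\tau+\tau^2(\theta\sum x_i^2-\sum y_j^2)]}. \tag{5.2}$$

*Proof.* Differentiating (3.7) with $\rho=\emptyset$ at $t=0$ gives $\sum_jz_j^n=n\sum e_\nu$, summed over diagrams of type $1$ with $n$ boxes. This is the expansion used in Ref. [6]. For large $M$ it implies

$$\Xi_M(\psi)-\int\psi=\sum_{\lambda\text{ of type }(1,0)\text{ or }(0,1)}|\mathcal P_M|\,\hat\psi(\mathcal P_M)\,e_\lambda.$$

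The left side converges almost surely and is bounded in $L^2$, so it converges weakly. Take its scalar product with $\chi F_M\Psi^M_\kappa$ and use (4.4) and (4.7). We find that $\mathcal U$ maps $\Xi(\psi)-\int\psi$ to $|\mathcal P|\hat\psi(\mathcal P)$ in the sectors $(1,0)$ and $(0,1)$, and to zero in all others.

The description of $w_1$ in terms of $\Pi$ holds for rational $\theta$ too, as shown in the appendix. Inserting it in (2.14) gives (5.2). ∎

For rational $\beta$, Eq. (5.2) recovers the formula of Ref. [6]. For $\beta=2$, the measure $\Pi$ is uniform on $x_1+y_1=1$, so that $\mathcal F(\tau,0)=\min(\tau,1)$. For general $\beta$, Eq. (2.12) shows that $\int s\,\hat\sigma(ds)$ has mean $(1-\theta)/2\theta$. Hence

$$\mathcal F(\tau,0)=\frac\tau\theta\Big[1+\frac{\theta-1}\theta\,\tau+\Big(\frac{\theta-1}\theta\Big)^2\tau^2+O(\tau^3)\Big],$$

which is the familiar $2\tau-2\tau^2+2\tau^3+\dots$ for $\beta=1$.

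## VI. Conclusion

The Lorentzian ensemble places the scattering matrices with all channel numbers on the same probability space as the infinite level sequence. We have used this to carry the Jack expansion over to the $\mathrm{Sine}_\beta$ process, for every $\beta>0$.

For $\beta/2=b/a$, the excitations found in the density correlation function, taken in arbitrary numbers, form a complete set. In each direction the number of particles is a multiple of $a$. For irrational $\beta$ the infinite list of sectors is replaced by four. The energy–momentum spectrum (5.1) is nevertheless the same for all $\beta$.

Two limitations should be noted. For irrational $\beta$, the measure $\Pi$ is specified by its moments and as a limit, not by a density. Also, we have constructed the infinite-volume dynamics as the limit of (2.2), and have not examined its relation to other constructions by infinite systems of stochastic equations.

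## Appendix: Proof of properties 1, 2, and 3

We write $\asymp$ for equality up to factors bounded above and below. Transposing a diagram and replacing $\theta$ by $1/\theta$ divides all contents by $-\theta$ and all hook factors by $\theta$, and it exchanges $h$ with $h'$. Estimates for rows therefore give estimates for columns.

### Property 1

For $p=1$ and any $\theta$, we have $Q(\nu)=|\nu|$ and $w(\nu)=\Pi_n(\nu)/(\theta n)$. The convergence $\Pi_n\to\Pi$ and a Riemann sum in $r=n/M$ give the limit $\Pi\times dr/(\theta r)$. This settles the irrational case. Combined with what follows, it also shows that the two descriptions of $w_1$ agree for rational $\theta$.

Let $\theta=b/a$. The boxes of content zero are $(ka+1,kb+1)$, $k\ge0$. A diagram of type $p$ therefore lies in the union of the first $I=pa$ rows and the first $J=pb$ columns. Put $\rho_i=(\nu_i-J)_+$ for $i\le I$, and $\eta_j=(\nu'_j-I)_+$ for $j\le J$. We split $\nu$ into three parts.

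The boxes to the right of the $I\times J$ rectangle have the hooks of $\rho$, and their contents are shifted by $J=\theta I$. By (2.4), they contribute to $w(\nu)$ the factor

$$V_I^\theta(\rho)=d_\rho\,\frac{(\theta I)_\rho}{(n_I)_\rho}\asymp\prod_{i<i'}(\rho_i-\rho_{i'}+1)^{2\theta}\prod_i(\rho_i+1)^{\theta-1}. \tag{A1}$$

Here $d_\rho$ is taken at length $I$, and the estimate follows from (2.3) and Stirling's formula. When all $\rho_i$ and their differences tend to infinity, the ratio of the two sides tends to $\prod_{i\le I}\Gamma(\theta)/\Gamma(i\theta)^2$. To find this constant, use

$$\prod_{k=1}^{l}G(\theta k)=\frac{\Gamma(\theta l+1)\,\Gamma(\theta l+\theta)}{\Gamma(\theta)}.$$

The boxes below the rectangle contribute $V_J^{1/\theta}(\eta)$.

A box $(i,j)$ of $\nu$ inside the rectangle has two hook factors, each equal to $\rho_i+\theta\eta_j+O(1)$ and bounded away from zero. If a box $(i,j)$ of the rectangle is missing from $\nu$, then $\rho_i=\eta_j=0$.

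A given pair $(\rho,\eta)$ comes from boundedly many diagrams, and from exactly one if all its entries are positive. Spread their weight uniformly over the cell

$$\rho_i+1\le\theta Mx_i<\rho_i+2,\qquad \eta_j+1\le My_j<\eta_j+2.$$

The powers of $M$ cancel, and the resulting density converges almost everywhere to (2.13). It is bounded by a constant times $D(x,y)$, where $D$ is the density (2.13) with every difference or sum of two variables replaced by the larger of the two.

It remains to show that $D$ is integrable on the region allowed by $\chi$. All variables are bounded there. The lower bound on $Q$ forces $x_{I-a+1}\ge\delta$ or $y_{J-b+1}\ge\delta$, for some $\delta>0$.

Order all the variables as $t_1<t_2<\cdots$. For each ordering, $D$ is a monomial $\prod_n t_n^{\epsilon_n-1}$. If the $n$ smallest variables comprise $k$ particles and $l$ holes, then

$$\epsilon_1+\dots+\epsilon_n=\theta k^2+l^2/\theta-2kl=(\theta k-l)^2/\theta.$$

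In the ratios $t_n/t_{n+1}$, with logarithmic measure, these partial sums are the exponents. They are positive unless $(k,l)$ is a multiple of $(a,b)$. In that case $t_n\ge\delta$, so the corresponding ratio is bounded below. Hence $D$ is integrable, and dominated convergence completes the proof.

### Property 2

We may assume $L\ge10$. Put $\zeta=\min(1,1/\theta)$, and call a column *long* if its height exceeds $M/3$. The idea is to shorten a long column to a generic height.

Let $\lambda\in\mathcal K_L$ have a long column, say in $\nu=\lambda^+$. Let $\ell_1\ge\ell_2\ge\cdots$ be the column heights of $\nu$. At most $16L$ of them exceed $M/16$. With $\delta=1/(1000L)$ and $M$ large, there are therefore at least $M/16$ integers $\ell\in[M/8,M/4]$ at distance at least $\delta M$ from every $\ell_j$.

Fix such an $\ell$, and let $k\le8L$ be the number of columns higher than $\ell$. Replace $(\ell_1,\dots,\ell_k)$ by $(\ell_2,\dots,\ell_k,\ell)$, and call the results $\tilde\nu$ and $\tilde\lambda$. This removes one box from each row $i$ with $\ell<i\le\ell_1$. The removed boxes have negative content, so the type is unchanged. The number $Q$ is unchanged if $j_0>k$, and otherwise it remains at least $M/8-i_0$. Thus $\tilde\lambda\in\mathcal K_L$, and it has one long column fewer.

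We claim that

$$m(\lambda)\le C\,\Big(\frac{g(\lambda)+1}{M}\Big)^{\zeta-1}m(\tilde\lambda). \tag{A2}$$

We compare the factors in (4.1) and (4.2) one at a time. The last product in (4.2) increases when boxes are removed, by (4.3).

The removed boxes contribute at most $1$ to the first product in (4.2) if $\theta\le1$. If $\theta>1$, they contribute at most

$$\prod_{n=g+1}^{M}\frac{\theta n}{\theta n+1-\theta}\le C\Big(\frac M{g+1}\Big)^{1-1/\theta}.$$

To compare $w(\nu)$ with $w(\tilde\nu)$, note that the boxes in columns beyond the $k$th contribute equally to both. These boxes also lengthen some arms in the first $k$ columns. The affected boxes have legs of length at least $\delta M$, and the total added arm length is at most $kLM$. The hook products therefore change by bounded factors, and it suffices to compare the diagrams formed by the first $k$ columns.

For a diagram with $k$ columns of heights in $[M/8,M]$, the transposed forms of (2.3) and (2.4) and Stirling's formula give

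$$w\asymp M^{-1-(2k-1)/\theta}\prod_{i<j\le k}(\ell_i-\ell_j+1)^{2/\theta}.$$

Consequently

$$\frac{w(\nu)}{w(\tilde\nu)}\le C\prod_{j=2}^k\Big(\frac{\ell_1-\ell_j+1}{\ell_j-\ell+1}\Big)^{2/\theta}\le C',$$

which proves (A2).

The pair $(\lambda,\ell)$ can be recovered from $\tilde\lambda$, the sign of the modified diagram, $k$, and $g(\lambda)$. Let $Y_n$ be the total weight of the signatures in $\mathcal K_L$ with exactly $n$ long columns. Average (A2) over $\ell$ and sum over $\lambda$. For $n\ge1$, the signatures with $n$ long columns and $g\le\varepsilon M$ then have total weight at most

$$\frac CM\,Y_{n-1}\sum_{0\le g\le\varepsilon M}\Big(\frac{g+1}M\Big)^{\zeta-1}\le C'(\varepsilon+1/M)^\zeta\,Y_{n-1}. \tag{A3}$$

Without long columns we have $g\ge M/3$, so $W_M$ is bounded, and $Y_0$ is bounded by Property 1. Taking $\varepsilon=1$ in (A3) bounds every $Y_n$, since $n\le6L$. For $\varepsilon<1/3$, every signature with $g\le\varepsilon M$ has a long column. Summing (A3) over $n$ proves Property 2.

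### Property 3

For $\theta=1$, the analogous statement for nondegenerate $z$-measures is due to Olshanski [22]. We use a concentration argument.

By coherence there is a growing random diagram $\nu(1)\subset\nu(2)\subset\cdots$ with marginals $\Pi_n$, which converges to a branch $\sigma$ with law $\Pi$. For a fixed diagram $\rho$, put

$$X_n=\frac{P^*_\rho(\nu(n))}{n(n-1)\cdots(n-|\rho|+1)}.$$

This is a reversed martingale. Along any sequence of diagrams converging to a branch, the same expression tends to the value of $P_\rho$ at that branch [20].

The function $P_\rho^*$ is a polynomial of degree $|\rho|$ in the sums $\sum_\nu c^{k-1}$, when the $k$th sum is given degree $k$. Hence $|X_{n+1}-X_n|\le C/n$. By Azuma's inequality, the probability that $|X_n-P_\rho(\sigma)|>\varepsilon$ is exponentially small in $n$.

Suppose that a branch $\sigma_0$ with $r=1$, $\gamma=0$, and finitely many particles and holes lies outside the support of $\Pi$. By compactness, finitely many $P_\rho$ separate it from the support. Then $\Pi_n(\nu_n)$ is exponentially small for every sequence $\nu_n\to\sigma_0$ with $|\nu_n|=n$.

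However, $\nu_n$ can be chosen within a fixed number of rows and columns. The three-part splitting used for Property 1 and Stirling's formula then give $w(\nu_n)\ge n^{-C}$, a contradiction. Such branches $\sigma_0$ are dense, so $\Pi$ has full support.
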